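\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs}
\usepackage{cite}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}

\DeclareMathOperator{\expop}{\mathbb{E}}
\DeclareMathOperator{\kl}{\mathbb{D}}

\title{Distribution-Free Bounds for Fixed-to-Variable Length Distribution Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A prefix-free fixed-to-variable length (f2v) matcher maps $m$ uniform bits to a word that imitates a target distribution. The known bounds on its informational divergence per output symbol depend on the target. Here the worst case over targets is studied, with non-complete code trees admitted. For every binary memoryless target, some matcher achieves at most $2\log_2(1+2^{-8/3})/m<0.422/m$ bits. This is the best constant that is valid for all $m$. For the same targets, the best constant for large $m$ and the exact condition for the existence of an optimal matcher are derived. For binary targets with arbitrary memory, stationary or not, the worst case is shown to be $[\log_2(m/(e\ln^2m))+o(1)]/m$ bits. This formula is extended to every fixed finite alphabet.
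\end{abstract}

\section{Introduction}

A distribution matcher is an invertible encoder whose output, for uniform input bits, resembles the output of a prescribed source. Amjad and B\"ocherer \cite{amjad} studied prefix-free \emph{fixed-to-variable length} (f2v) matchers for a binary memoryless target with letter probabilities $q_0\geq q_1>0$. They gave an algorithm that finds the complete code tree with the least informational divergence (I-divergence) per output bit. For $m$ input bits, they bounded this quantity by
\begin{align}
\frac{\log_2(1/q_1)}{m}\text{ bits}\label{eq:old}
\end{align}
\cite[Prop.~6]{amjad}. Arithmetic matching obeys a similar bound with $q_0q_1$ in place of $q_1$ \cite{baur}. The un-normalized I-divergence is minimized by Varn codes \cite{varn}, \cite[Thm.~17]{liu}, whose cost for a \emph{fixed} memoryless target is analyzed in \cite{kapoor,savari,choi}. For matchers with fixed output length, the scaling of the I-divergence is found in \cite{schulte,kramer} and extended to a class of targets with memory in \cite{diedolo}. The constants in these results depend on the target. We derive f2v bounds that do not, and we show that they are sharp.

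\subsection{Targets and Trees}

Unless bits are mentioned, I-divergence is measured in nats. We write $x^+=\max\{x,0\}$ and, for $m\geq1$,
\begin{align}
n:=2^m,\qquad \ell:=\ln n.
\end{align}
A \emph{target} on the alphabet $\{0,\dotsc,K-1\}$, $K\geq 2$, is a random infinite sequence. We describe it by the probabilities $Q(w)$ that the sequence starts with the word $w$. The \emph{branching probabilities} at $w$ are $Q(wi)/Q(w)$. Our only assumption is that the number of words of length $j$ with positive probability is unbounded in $j$. A target is \emph{positive} if $Q(w)>0$ for all $w$. By a \emph{binary memoryless} target we mean an iid sequence with $q_0\geq q_1>0$.

We identify a tree $T$ with its set of leaves, which is a finite prefix-free set of words. The tree is \emph{complete} if each branching node has $K$ children. An f2v matcher is a tree with $n$ leaves, used with the uniform leaf distribution $U_T$. Its I-divergence and its mean output length are
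\begin{align*}
\kl(U_T\Vert Q_T)=\frac1n\sum_{w\in T}\ln\frac{1}{nQ(w)},\quad
\expop_{U_T}(L)=\frac1n\sum_{w\in T}|w|.
\end{align*}
We use the following fact \cite[Prop.~1]{amjad}.
\begin{itemize}
\item[(F)] Give the two binary letters weights in $(0,1]$, and let $W(w)$ be the product of the weights of the letters of $w$. Then the minimum of $\kl(U_T\Vert W_T)$ over all trees with $n$ leaves is attained by a complete tree.
\end{itemize}

\subsection{Worst-Case f2v Distribution Matching}

The problem posed in \cite{amjad} is to find
\begin{align}
\Delta_m(Q):=\inf_{T}\frac{\kl(U_T\Vert Q_T)}{\expop_{U_T}(L)}\label{eq:problem}
\end{align}
where $T$ ranges over all trees with $n$ leaves, complete or not. We study $\sup_Q\Delta_m(Q)$, about which \eqref{eq:old} gives no information.

The numerator of \eqref{eq:old} is at least $1$ and is unbounded. We show that for $\Delta_m(Q)$ it can be replaced by $2\log_2(1+2^{-8/3})<0.422$ for all binary memoryless targets and all $m$, and by no smaller number (Prop.~\ref{prop:main}). If arbitrary memory is allowed, the order changes. For fixed $K$ and $\mu:=m/\log_2K\to\infty$, we prove (Prop.~\ref{prop:memory})
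\begin{align}
\sup_Q\Delta_m(Q)=\frac1\mu\left[\ln\frac{(K-1)\mu}{e\ln^2\mu}+o(1)\right].\label{eq:memory}
\end{align}
As in \cite[Prop.~2]{amjad}, we handle the ratio in \eqref{eq:problem} by giving a credit $\delta$ for each output letter. With $c_\delta(w):=-\ln Q(w)-\delta|w|$, we have
\begin{align}
\kl(U_T\Vert Q_T)-\delta\expop_{U_T}(L)=\frac1n\sum_{w\in T}c_\delta(w)-\ell.\label{eq:credit}
\end{align}

\subsection{Outline}

Sec.~\ref{sec:existence} settles for which binary memoryless targets the infimum \eqref{eq:problem} is attained. For these targets, Sec.~\ref{sec:div} bounds the un-normalized I-divergence, and Sec.~\ref{sec:perbit} derives the best constants for the I-divergence per bit. Sec.~\ref{sec:memory} treats targets with memory and needs only Prop.~\ref{prop:padding} from the earlier sections. Sec.~\ref{sec:versus} compares the two classes of targets.

\section{Existence of Optimal Trees}\label{sec:existence}

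\emph{An optimal tree need not exist:} Take $m=1$ and $q_0=\frac56$. It is observed in \cite{amjad} that the tree $\{0,10\}$ achieves $0.370$ bits and beats the complete tree. Appending further zeros does better still, and the I-divergence per bit tends to $\log_2\frac65\approx0.263$ bits. Such padding works for any target.

\begin{proposition}\label{prop:padding}
Let $Q$ be a target and $\delta\geq0$. Suppose that along some infinite path all branching probabilities are positive and all but finitely many are at least $e^{-\delta}$. Then $\Delta_m(Q)\leq\delta$ for all $m$.
\end{proposition}
\begin{IEEEproof}
Choose $n$ words of equal length and positive probability, one of which lies on the path. Extend that word by $j$ letters along the path. Then $n\expop_{U_T}(L)$ grows by $j$, and $n\kl(U_T\Vert Q_T)$ grows by at most $j\delta+O(1)$. Let $j\to\infty$.
\end{IEEEproof}

From here to the end of Sec.~\ref{sec:perbit}, $Q$ is binary memoryless. Define
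\begin{align*}
z:=\ln\frac{q_0}{q_1},\quad G(u):=\ln(1+e^{-u}),\quad\zeta_m:=\frac{n\ell}{n-1}.
\end{align*}
Then $-\ln q_0=G(z)$ and $-\ln q_1=G(z)+z$. By Prop.~\ref{prop:padding},
\begin{align}
\Delta_m(Q)\leq G(z)\leq e^{-z}.\label{eq:pad}
\end{align}
If the leaves of $T$ have $S$ letters in total, of which $Y$ are ones, then
\begin{align}
\frac{\kl(U_T\Vert Q_T)}{\expop_{U_T}(L)}=G(z)+\frac{zY-n\ell}{S}.\label{eq:ratio}
\end{align}

\begin{proposition}\label{prop:existence}
Let $Q$ be binary memoryless.
\begin{itemize}
\item[i.] If $z\leq\zeta_m$, then a complete tree attains $\Delta_m(Q)$.
\item[ii.] If $z\geq\zeta_m$, then $\Delta_m(Q)=-\ln q_0$. If $z>\zeta_m$, no tree attains this value.
\end{itemize}
\end{proposition}
\begin{IEEEproof}
At most one leaf consists of zeros only, so $Y\geq n-1$. Equality holds for the \emph{comb} $\{1,01,\dotsc,0^{n-2}1,0^{n-1}\}$, which is complete.

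\emph{Part i.} Let $\delta$ be the minimum of \eqref{eq:ratio} over complete trees. The comb shows that $\delta\leq G(z)$, so the weights $q_0e^\delta$ and $q_1e^\delta$ are at most $1$. By (F), a complete tree minimizes \eqref{eq:credit}. The minimum is therefore zero, and no tree has a ratio below $\delta$.

\emph{Part ii.} For every tree, \eqref{eq:ratio} is at least $G(z)$, and it is larger if $z>\zeta_m$. The claim follows from \eqref{eq:pad}.
\end{IEEEproof}

Thus the algorithm of \cite{amjad} solves \eqref{eq:problem} exactly when $q_0/q_1\leq n^{n/(n-1)}$. For $m=1$, this is the sufficient condition $q_0\leq4q_1$ of \cite[Prop.~5]{amjad}. For each fixed tree, \eqref{eq:ratio} tends to infinity with $z$. Hence a bound for all targets must use non-complete trees.

\section{Bounding I-divergence}\label{sec:div}

Let $P$ be an auxiliary memoryless target with letter probabilities $p\geq q>0$. Put $a:=-\ln p$, $b:=-\ln q$, $\rho:=b-a$, and
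\begin{align}
d_m(\rho)&:=\min_T\kl(U_T\Vert P_T),\\
V(\lambda)&:=\lambda+\sum_{w}\bigl(\lambda-a-b+\ln P(w)\bigr)^+.\label{eq:V}
\end{align}
The sum is over all binary words, including the empty word. By (F), the minimum can be taken over the finitely many complete trees, so $d_m$ is continuous. To bound $d_m$, it is enough to inspect $V$ on one interval of length $b$.

\begin{proposition}\label{prop:window}
If $\lambda_0\leq\ell$ and $V(\lambda)\geq e^{\lambda-1-\sigma}$ for all $\lambda\in[\lambda_0,\lambda_0+b]$, then $d_m(\rho)\leq\sigma$.
\end{proposition}
\begin{IEEEproof}
Let $F(k)$ be the minimum of $-\sum_{w\in T}\ln P(w)$ over complete trees with $k$ leaves, so that $F(1)=0$ and $d_m(\rho)=F(n)/n-\ell$. Splitting a leaf $w$ increases this sum by $a+b-\ln P(w)$. It is optimal to split the most probable words, as Tunstall coding does. Hence the increments $F(k+1)-F(k)$ are the numbers $a+b-\ln P(w)$ in nondecreasing order, and
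\begin{align}
V(\lambda)=\max_{k\geq1}\,[k\lambda-F(k)].\label{eq:dual}
\end{align}
Joining two trees at a new root gives $V(\lambda)\geq V(\lambda-a)+V(\lambda-b)$. Since $e^{-a}+e^{-b}=1$, induction in steps of length $a$ extends the assumed inequality to all $\lambda\geq\lambda_0$.

Now let $\lambda=F(n+1)-F(n)$, for which $k=n$ attains \eqref{eq:dual}. Each leaf of the optimal tree with $n+1$ leaves has $-\ln P(w)\leq\lambda$, and some leaf has $P(w)\leq1/n$. Thus $\lambda\geq\ell\geq\lambda_0$, and
\begin{align*}
F(n)=n\lambda-V(\lambda)\leq n\lambda-e^{\lambda-1-\sigma}\leq n(\ell+\sigma)
\end{align*}
where the last step maximizes over $\lambda$.
\end{IEEEproof}

For $u>0$, define
\begin{align}
s(u):=x-1-\ln x,\qquad x=\frac{u}{e^u-1}\in(0,1).\label{eq:s}
\end{align}
With $y_j=(u/(2\pi j))^2$, the product formula for $\sinh$ and its logarithmic derivative give
\begin{align*}
s(u)&=\ln\frac{\sinh(u/2)}{u/2}+\frac u2\coth\frac u2-1\\
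&=\sum_{j\geq1}\Bigl[\ln(1+y_j)+\frac{2y_j}{1+y_j}\Bigr].
\end{align*}
Hence $s$ increases to infinity, while $s(u)/u^2$ decreases and is at most $\frac18$. The number $e^{s(u)}$ is Specht's ratio for $e^u$ \cite{specht}, and the first bound below can also be obtained from his reverse of the inequality between the arithmetic and geometric means. We need the second bound to reach the best constant.

\begin{proposition}\label{prop:specht}
Let $m\geq2$. Then $d_m(\rho)\leq s(b)$. If $\rho\geq\ln5$, then $d_m(\rho)\leq s(\rho)$.
\end{proposition}
\begin{IEEEproof}
With $x$ as in \eqref{eq:s}, the convex function $e^{\lambda-1-s(u)}=xe^{\lambda-x}$ equals $\lambda$ at $\lambda=x$ and at $\lambda=x+u$. Therefore
\begin{align}
V(\lambda)\geq\lambda\geq e^{\lambda-1-s(u)}\quad\text{on }[x,x+u].\label{eq:chord}
\end{align}
Since $x<1<\ell$, the choice $u=b$ and Prop.~\ref{prop:window} prove the first bound.

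Now take $u=\rho\geq\ln5$. It remains to cover $[x+\rho,x+b]$, where we use $V(\lambda)\geq2\lambda-a-b$. For $\rho\geq\ln5$ we have $2(1-e^{-\rho})\leq\rho$, so $2a\leq2e^{-\rho}\leq x$. Thus, at the left end point, $2\lambda-a-b\geq\lambda=xe^{\lambda-x}$. At the right end point,
\begin{align*}
2\lambda-a-b=2x+\rho=x(e^\rho+1)=xe^{\lambda-x}.
\end{align*}
By convexity, $V(\lambda)\geq xe^{\lambda-x}$ between these points, and Prop.~\ref{prop:window} applies again.
\end{IEEEproof}

\section{Bounding I-divergence Per Bit}\label{sec:perbit}

We pass from $P$ to $Q$ by exponential tilting. This is a form of the reduction in \cite[Prop.~2]{amjad}; see \cite[Thm.~8]{liu} for a related equivalence. Let
\begin{align*}
H(u):=G(u)+\frac{u}{e^u+1}
\end{align*}
so that $H(\rho)$ is the entropy of $(p,q)$. We have $H'(u)=-u/(2+2\cosh u)$ and $H(u)\leq(1+u)e^{-u}$. We use the following values of \eqref{eq:s}, rounded up.
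\begin{align}
\begin{array}{c|ccccc}
u&2&2.5&2.9&3.5&4.5\\\hline
s(u)&0.4745&0.7217&0.9476&1.3256&2.0354
\end{array}\label{eq:values}
\end{align}

\begin{proposition}\label{prop:tilt}
Define $\theta_m(\rho):=\ell/(\ell+d_m(\rho))$.
\begin{itemize}
\item[i.] Let $\rho>0$ and let $Q$ have $z=\theta_m(\rho)\rho$. For $\sigma\geq d_m(\rho)$ and $\theta=\ell/(\ell+\sigma)$, we have
\begin{align}
\ell\Delta_m(Q)\leq\ell\ln(p^\theta+q^\theta)=\theta\sigma\langle H\rangle\label{eq:tilt}
\end{align}
with equality if $\sigma=d_m(\rho)$. Here $\langle\cdot\rangle$ is the mean of a function of $u$ when $1/u$ is uniform on $[1/\rho,1/(\theta\rho)]$.
\item[ii.] Let $m\geq4$ and define $\bar\rho$ by $s(\bar\rho)=\ell$. If $z\geq\bar\rho/2$, then $\Delta_m(Q)\leq e^{-1.576\sqrt\ell}$. If $0<z<\bar\rho/2$, then $z=\theta_m(\rho)\rho$ for some $\rho\in(0,\bar\rho]$, and $\theta_m(\rho)\geq\frac12$.
\end{itemize}
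\end{proposition}
\begin{IEEEproof}
\emph{Part i.} Write $\psi=\ln(p^\theta+q^\theta)$. First let $\sigma=d_m(\rho)$. Then $-\ln Q(w)=-\theta\ln P(w)+\psi|w|$, so
\begin{align*}
\kl(U_T\Vert Q_T)-\psi\expop_{U_T}(L)=\theta\bigl[\ell+\kl(U_T\Vert P_T)\bigr]-\ell.
\end{align*}
The minimum of the right-hand side is zero, which gives $\Delta_m(Q)=\psi$. Increasing $\sigma$ increases $\psi$. Finally, $(G(u)/u)'=-H(u)/u^2$ yields
\begin{align*}
\psi=G(\theta\rho)-\theta G(\rho)=\theta\rho\int_{\theta\rho}^{\rho}\frac{H(u)}{u^2}\,du=(1-\theta)\langle H\rangle
\end{align*}
and $\ell(1-\theta)=\theta\sigma$.

\emph{Part ii.} Since $\ell>2.77$, \eqref{eq:values} shows that $\bar\rho>4.5$ and hence $\ell\leq0.1006\bar\rho^2$. Thus $\bar\rho/2\geq1.576\sqrt\ell$, and \eqref{eq:pad} gives the first claim. By Prop.~\ref{prop:specht}, $d_m\leq\ell$ on $[0,\bar\rho]$, so $\theta_m\geq\frac12$ there. The second claim follows from the intermediate value theorem.
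\end{IEEEproof}

\subsection{The Best Constant for All Block Lengths}

\begin{proposition}\label{prop:main}
For every binary memoryless target and every $m\geq1$,
\begin{align}
\ell\Delta_m(Q)\leq C:=\ln4\cdot\ln(1+2^{-8/3})=0.20275\dotsc\label{eq:main}
\end{align}
Equality holds if and only if $m=2$ and $q_0/q_1=2^{8/3}$. In every case, some tree has an I-divergence per bit of at most
\begin{align}
\frac{2\log_2(1+2^{-8/3})}{m}<\frac{0.422}{m}\text{ bits}.
\end{align}
\end{proposition}
\begin{IEEEproof}
The last claim follows from the first two, because in the equality case $z=\zeta_2$ and the infimum is attained.

\emph{Block lengths $m\leq3$.} For $z\geq\zeta_m$, the value $\Delta_m(Q)=G(z)$ is strictly decreasing. On $[0,\zeta_m]$ we use that \eqref{eq:ratio} is strictly convex in $z$, so a fixed tree needs to be evaluated only at the ends of an interval. At $z=\zeta_m$, the comb gives $G(\zeta_m)$.

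For $m=1$, the comb gives $0$ and $\ln\frac54$ at the ends of $[0,\zeta_1]$, so $\ell\Delta_1<0.16$. For $m=2$, it gives $\frac19\ln2$ and the larger value $G(\zeta_2)=\ln(1+2^{-8/3})$. This proves \eqref{eq:main} for $m=2$, with equality exactly at $z=\zeta_2$. For $m=3$, the tree $\{0,1\}^3$ gives less than $0.06$ at both ends of $[0,\ln2]$. The comb, with $S=35$ and $Y=7$, gives less than $0.09$ at both ends of $[\ln2,\zeta_3]$. Hence $\ell\Delta_3<0.19$.

\emph{Reduction for $m\geq4$.} We show that $\ell\Delta_m(Q)\leq0.2026$. For $z=0$ we have $\Delta_m(Q)=0$. For $\ell\geq\ln16$, the function $\ell e^{-1.576\sqrt\ell}$ is decreasing and less than $0.202$. By Prop.~\ref{prop:tilt}.ii, we may therefore assume that $z=\theta_m(\rho)\rho$ with $0<\rho\leq\bar\rho$.

\emph{The range $\rho<\ln5$.} Here $b<\ln6<2$. Use \eqref{eq:tilt} with $\sigma=s(b)$ and put $t=1-\theta$. Convexity gives $p^\theta=pe^{ta}\leq p+tq$. Since $b^j/j!\leq b$ for $j\geq1$, we also have $q^\theta=qe^{tb}\leq q+qbt/\theta$. As $\ell t/\theta=\sigma$,
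\begin{align*}
\ell\Delta_m(Q)\leq\sigma q(1+b)\leq\tfrac18b^2(1+b)e^{-b}.
\end{align*}
The right-hand side increases on $[0,\ln6]$ and stays below $0.19$.

\emph{Two bounds on $H$.} Let $A_1=1.18$, $A_2=0.2017$, and $A_3=1.726$, so that $A_1^2/(4A_2)\leq A_3$. We claim that
\begin{align}
H(u)&\leq A_1/u-A_2&&\text{for }0<u\leq4.5,\label{eq:H1}\\
H(u)&\leq A_3/u^2&&\text{for }u>0.\label{eq:H2}
\end{align}
The function $f(u)=A_1/u-H(u)$ has derivative $(r(u)-A_1)/u^2$, where $r(u)=u^3/(2+2\cosh u)$. The logarithmic derivative $3/u-\tanh(u/2)$ of $r$ is decreasing, and it is positive for $u\leq3$. Moreover, $r(2.7)<A_1<r(2.8)<1.19$. Thus $f$ decreases up to a point $u_0\in(2.7,2.8)$, then increases, and then decreases again. Its minimum on $(0,4.5]$ is at $u_0$ or at $4.5$. On $[u_0,2.8]$ we have $f'<0.0014$. The values $f(2.8)>0.20188$ and $f(4.5)>0.20173$ now give \eqref{eq:H1}. For $u\leq4.5$, \eqref{eq:H2} follows from $u(A_1-A_2u)\leq A_3$. For $u\geq4.5$, it follows from $u^2(1+u)e^{-u}<1.24$.

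\emph{The range $\ln5\leq\rho\leq\bar\rho$.} Use \eqref{eq:tilt} with $\sigma=s(\rho)$ and put $\gamma=s(\rho)/\rho^2$. We have
\begin{align*}
\langle u^{-1}\rangle=\frac{1+\theta}{2\theta\rho},\qquad\langle u^{-2}\rangle=\frac{1+\theta+\theta^2}{3\theta^2\rho^2}.
\end{align*}
For $\rho\leq4.5$, \eqref{eq:H1} gives
\begin{align*}
\ell\Delta_m(Q)\leq\gamma\rho\bigl[A_1(1+\theta)/2-A_2\theta\rho\bigr].
\end{align*}
Maximizing over $\theta\in[0,1]$, or over $\rho$ with $\gamma$ and $\theta$ held fixed, we get
\begin{align}
\ell\Delta_m(Q)&\leq\gamma\rho\max\{A_1/2,\,A_1-A_2\rho\},\label{eq:B1}\\
\ell\Delta_m(Q)&\leq\gamma A_3(1+\theta)^2/(4\theta).\label{eq:B2}
\end{align}
Without the restriction $\rho\leq4.5$, \eqref{eq:H2} gives
\begin{align}
\ell\Delta_m(Q)\leq\gamma A_3(1+\theta+\theta^2)/(3\theta).\label{eq:B3}
\end{align}
The factor of $\gamma$ in \eqref{eq:B1} increases with $\rho$ on $[0,2.9]$. The factors of $\gamma$ in \eqref{eq:B2} and \eqref{eq:B3} decrease with $\theta$ on $(0,1]$. Both $\gamma$ and $\theta$ decrease with $\rho$. On an interval of values of $\rho$, we may thus bound $\gamma$ at the left end and its factor at the right end. Table~\ref{tab:cells} does this for six intervals, using \eqref{eq:values}, $\ell\geq\ln16$, and $s(\bar\rho)=\ell$. All six bounds are at most $0.2026<C$.
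\end{IEEEproof}

\begin{table}[t]
\centering
\caption{The six intervals in the proof of Prop.~\ref{prop:main}}\label{tab:cells}
\begin{tabular}{lcccc}
\toprule
$\rho$&$\gamma\leq$&$\theta\geq$&bound&$\ell\Delta_m(Q)\leq$\\\midrule
$[\ln5,2]$&0.1250&--&\eqref{eq:B1}&0.1942\\
$[2,2.5]$&0.1187&--&\eqref{eq:B1}&0.2006\\
$[2.5,2.9]$&0.1155&--&\eqref{eq:B1}&0.1994\\
$[2.9,3.5]$&0.1127&0.67&\eqref{eq:B2}&0.2025\\
$[3.5,4.5]$&0.1083&0.57&\eqref{eq:B2}&0.2021\\
$[4.5,\bar\rho]$&0.1006&0.50&\eqref{eq:B3}&0.2026\\\bottomrule
\end{tabular}
\end{table}

\subsection{The Best Constant for Large Block Lengths}

If $a/b$ is rational, let $h$ be the largest number of which $a$ and $b$ are integer multiples. Define
\begin{align}
d_\infty(\rho):=\ln\frac{H(\rho)}{epq}+2\ln\frac{\sinh(h/2)}{h/2}
\end{align}
where the last term is omitted if $a/b$ is irrational. For fixed letter costs, the asymptotic cost of optimal trees is known \cite{kapoor,choi}. The point of the next proposition is that the target may vary with $m$.

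\begin{proposition}\label{prop:limit}
With the supremum taken over binary memoryless targets,
\begin{align}
\limsup_{m\to\infty}\,\sup_Q\ell\Delta_m(Q)=C_\infty:=\sup_{\rho\geq0}H(\rho)d_\infty(\rho).
\end{align}
\end{proposition}
\begin{IEEEproof}
Let $v(\lambda)=e^{-\lambda}V(\lambda)$ and $f(y)=y^+e^{-y}$. By \eqref{eq:V},
\begin{align*}
v(\lambda)=\lambda e^{-\lambda}+pq\sum_wP(w)f\bigl(\lambda-a-b+\ln P(w)\bigr).
\end{align*}
The sum is the convolution of $f$ with the renewal measure of a walk whose steps are $a$ and $b$, with probabilities $p$ and $q$. The mean step is $H(\rho)$, and $f$ is directly Riemann integrable with integral $1$. We apply the key renewal theorem \cite[Ch.~XI]{feller}. If $a/b$ is irrational, it gives $v(\lambda)\to pq/H(\rho)$. Otherwise, it gives
\begin{align*}
v(\lambda)=\frac{pqh}{H(\rho)}\sum_{j\in\mathbb{Z}}f(\lambda-jh)+o(1).
\end{align*}
The last sum is continuous, has period $h$, and is log-concave on $[0,h]$. Its minimum is therefore attained on $h\mathbb{Z}$ and equals $h/(4\sinh^2(h/2))$. In both cases,
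\begin{align}
\liminf_{\lambda\to\infty}v(\lambda)=e^{-1-d_\infty(\rho)}.\label{eq:liminf}
\end{align}

\emph{Upper bound.} Consider any sequence of targets with $m\to\infty$. By Prop.~\ref{prop:tilt}.ii, we may assume that $z=\theta\rho$ with $\theta=\theta_m(\rho)\geq\frac12$, since $\ell\Delta_m(Q)\to0$ along the other terms. As $H$ decreases, \eqref{eq:tilt} gives $\ell\Delta_m(Q)\leq d_m(\rho)H(\theta\rho)$. Pass to a subsequence with $\rho\to\rho^*\in[0,\infty]$. If $\rho^*=\infty$, the bound is eventually at most $\frac18\rho^2H(\rho/2)$, which tends to zero.

If $\rho^*<\infty$, then $d_m(\rho)$ is bounded and $\theta\to1$. Fix $\epsilon>0$. By \eqref{eq:liminf}, the function $v$ for the parameter $\rho^*$ exceeds $e^{-1-d_\infty(\rho^*)-\epsilon}$ on some closed interval of length $b+1$. The sum \eqref{eq:V} is locally finite, so $v$ is jointly continuous in $(\lambda,\rho)$, and the same inequality holds for all $\rho$ near $\rho^*$. By Prop.~\ref{prop:window}, eventually $d_m(\rho)\leq d_\infty(\rho^*)+\epsilon$. The limit superior is thus at most $C_\infty$.

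\emph{Lower bound.} The product $Hd_\infty$ is below $0.05$ at $\rho=0$ and above $0.09$ at $\rho=\ln9$, so it suffices to consider a fixed $\rho>0$. For $\lambda=\ell+1+d_\infty(\rho)$, \eqref{eq:dual} gives
\begin{align}
d_m(\rho)\geq1+d_\infty(\rho)-e^{1+d_\infty(\rho)}v(\lambda).\label{eq:dlower}
\end{align}
If $a/b$ is irrational, the right-hand side tends to $d_\infty(\rho)$. Otherwise, $e^{-h}$ solves $\xi^i+\xi^j=1$ with integers $0<i<j$ and is an algebraic integer. No positive power of it is a negative power of $2$, so $(\ln2)/h$ is irrational. Hence $\lambda$ approaches $h\mathbb{Z}$ along a subsequence of $m$, and there the right-hand side of \eqref{eq:dlower} again tends to $d_\infty(\rho)$. By the equality case of \eqref{eq:tilt}, the targets with $z=\theta_m(\rho)\rho$ satisfy $\ell\Delta_m(Q)=H(\rho)d_m(\rho)+o(1)$, which completes the proof.
\end{IEEEproof}

A numerical evaluation, on which no proof relies, gives $C_\infty\approx0.093$, with $q$ near $0.09$. This corresponds to about $0.194/m$ bits.

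\section{Targets With Memory}\label{sec:memory}

\subsection{A Bound for All Block Lengths}

We first combine Tunstall coding with the rule that no data is encoded at strongly skewed nodes. The idea of waiting at unsuitable nodes appears in the steganographic scheme of Dai and Cai \cite{dai}, which samples from the target while it waits. Our matcher is deterministic.

\begin{proposition}\label{prop:simple}
For every binary target and every $m\geq1$, we have $\Delta_m(Q)\leq\frac1m\ln(m+1)$.
\end{proposition}
\begin{IEEEproof}
Let $\delta=\frac1m\ln(m+1)$ and note that $\ln(1+\frac1m)\leq\delta$. Call a word of positive probability \emph{skewed} if one of its branching probabilities is below $\frac1{m+1}$. The other one then exceeds $e^{-\delta}$. If, starting from some such word, the likelier letters lead through skewed words forever, then Prop.~\ref{prop:padding} proves the claim.

Otherwise, start with the root as the only leaf, give it weight $1$, and repeat the following step $n-1$ times. Take a leaf of greatest weight and append likelier letters until the word is not skewed. Then split it, and divide its weight between the two children according to the branching probabilities.

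The weights always sum to $1$. Each chosen leaf thus has weight at least $1/n$, and each final leaf has weight at least $1/(n(m+1))$. Write $L=L_0+L_1$, where $L_0$ counts the letters added by splits. These letters alone form a prefix-free code with $n$ words, so $\expop_{U_T}(L_0)\geq m$. Each of the other letters has branching probability at least $e^{-\delta}$. Hence
\begin{align*}
\kl(U_T\Vert Q_T)\leq\ln(m+1)+\delta\expop_{U_T}(L_1)\leq\delta\expop_{U_T}(L)
\end{align*}
as claimed.
\end{IEEEproof}

\subsection{Allocation Algorithm}

Now let $K\geq2$ be arbitrary and recall that $\mu=\ell/\ln K$. To reach \eqref{eq:memory}, we divide the $n$ messages recursively among the branches, as in Boncelet's block arithmetic code \cite{boncelet}, but with a different division rule. For small $\delta>0$, define
\begin{align}
R&:=\frac{K-1}{e^\delta-1},&B&:=\ln R,\nonumber\\
\beta&:=1-\frac{\delta}{\ln K},&\kappa&:=\frac{B-1}{\beta}\label{eq:parameters}
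\end{align}
and
\begin{align}
\varphi(k):=\begin{cases}(k-1)^+B,&0\leq k\leq\kappa\\[1mm]
kB+\beta k\ln\dfrac{k}{e\kappa}-1,&k\geq\kappa.\end{cases}
\end{align}
The two pieces have the same value and the same slope at $\kappa$, so $\varphi$ is convex. We will see that $\varphi(k)$ bounds the total cost, in the sense of $c_\delta$, of separating $k$ messages. The construction is stated in Alg.~1.

\begin{figure}[t]
\noindent\textbf{Algorithm 1.}\\[-0.2cm]
\rule{\columnwidth}{1pt}\\
Place all $n$ messages at the root.\\
\textbf{while} some leaf $w$ holds $k\geq2$ messages\\
\hspace*{1em}1. Let $p_i=Q(wi)/Q(w)$ for each letter $i$.\\
\hspace*{1em}2. For the letters with $p_i>0$, choose integers $k_i\geq0$\\
\hspace*{2.1em}with sum $k$ that minimize $\sum_i[\varphi(k_i)-k_i\ln p_i]$.\\
\hspace*{1em}3. If $k_i>0$, create the leaf $wi$ and give it $k_i$ messages.\\
\textbf{return} the set $T$ of leaves\\[-0.2cm]
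\rule{\columnwidth}{1pt}
\end{figure}

\begin{proposition}\label{prop:allocation}
For each $K$ there is a $\delta_0>0$ with the following property. If $0<\delta\leq\delta_0$, $n\geq\kappa$, and
\begin{align}
\delta\mu\geq B-\beta\ln(e\kappa)\label{eq:condition}
\end{align}
then $\Delta_m(Q)\leq\delta$ for every target on $K$ letters. More precisely, either Alg.~1 returns a tree with I-divergence per letter at most $\delta$, or Prop.~\ref{prop:padding} applies.
\end{proposition}
\begin{IEEEproof}
Let $E(x):=(B-1)e^{(x-B)/\beta}$. As $\delta\to0$, we have $R\to\infty$, $\beta\to1$, and $\kappa\sim\ln R$. We choose $\delta_0$ so that for all $\delta\leq\delta_0$,
\begin{gather*}
\beta\geq\tfrac12,\qquad\kappa\geq2,\qquad E(1)\leq\tfrac1{8K},\\
R\geq(K-1)^2,\qquad R\geq eK(e^2\kappa+1).
\end{gather*}

\emph{The conjugate of $\varphi$.} Define
\begin{align*}
g(x):=\max_{k\in\{0,1,2,\dotsc\}}[kx-\varphi(k)],\qquad g(-\infty):=0.
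\end{align*}
This function is nonnegative, nondecreasing, and convex. It satisfies $g(x)\geq x^+$, with equality for $x\leq B$. For $x\geq B$, the maximum over real $k$ is $E(x)+1$ and is attained at $k=\kappa e^{(x-B)/\beta}$. Rounding this $k$ to the nearest integer loses at most $\frac18$, because $\varphi'$ is $1$-Lipschitz on $(1,\infty)$. On $[1,B]$, the function $x-E(x)$ is concave and is at least $\frac78$ at both ends. Altogether,
\begin{align}
g(x)&\leq E(x)+1&&\text{for }x\geq B,\nonumber\\
g(x)&\geq E(x)+\tfrac78&&\text{for }x\geq1,\label{eq:g}\\
g(x)&\geq E(x)-\tfrac1{8K}&&\text{for }x\leq1.\nonumber
\end{align}
For $x\leq B+1$, the slope of $g$ is at most $e^2\kappa+1$.

\emph{The basic inequality.} Let $(p_i)$ be a distribution on the alphabet and let $x$ be real. Put $x_i=x+\delta+\ln p_i$, $X=e^x$, and $X_i=e^{x_i}$, so that $\sum_iX_i=e^\delta X$. We claim that for each integer $k\geq2$,
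\begin{align}
\sum_ig(x_i)\geq kx-\varphi(k).\label{eq:basic}
\end{align}

\emph{Case 1: $x\leq B$.} Since $\varphi(k)\geq(k-1)B$, the right-hand side is at most $2x-B$. If $X\leq K-1$, this is not positive. Otherwise $(X-K+1)(X-R)\leq0$, which, by $R+K-1=e^\delta R$, reads $X^2/R\leq e^\delta X-K+1$. Therefore
\begin{align*}
\frac{X^2}{R}\leq1+\sum_i(X_i-1)^+\leq\prod_i\max\{1,X_i\}.
\end{align*}
Taking logarithms gives $2x-B\leq\sum_ix_i^+\leq\sum_ig(x_i)$.

\emph{Case 2: $x>B$ and at least two $x_i$ are $\geq1$.} By convexity and the definition of $\beta$, we have $\sum_ip_i^{1/\beta}\geq K^{1-1/\beta}=e^{-\delta/\beta}$. Hence $\sum_iE(x_i)\geq E(x)$, and \eqref{eq:g} yields
\begin{align*}
\sum_ig(x_i)\geq E(x)+\tfrac74-\tfrac18\geq g(x)\geq kx-\varphi(k).
\end{align*}

\emph{Case 3: $x>B$ and at most one $x_i$ is $\geq1$.} It again suffices to show $\sum_ig(x_i)\geq g(x)$. Relabel the letters so that $x_0$ is largest. If $x_0\geq x$, we are done. Otherwise
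\begin{align*}
(K-1)X/R=(e^\delta-1)X<\sum_{i\neq0}X_i<(K-1)e
\end{align*}
so $x<B+1$. Since $X>R$, and since $x_i<1$ for $i\neq0$,
\begin{align*}
X-X_0&=\sum_{i\neq0}X_i-(e^\delta-1)X\\
&\leq\sum_{i\neq0}(X_i-1)\leq e\sum_{i\neq0}x_i^+.
\end{align*}
Furthermore, $x-x_0\leq(X-X_0)/X_0$ and $X_0\geq R/K$. The bound on the slope of $g$ now gives
\begin{align*}
g(x)-g(x_0)\leq\frac{eK(e^2\kappa+1)}{R}\sum_{i\neq0}x_i^+\leq\sum_{i\neq0}g(x_i).
\end{align*}
This proves \eqref{eq:basic}.

\emph{One step of the algorithm.} Consider a node with $k\geq2$ messages. Select the $k$ smallest of the numbers
\begin{align*}
\varphi(j)-\varphi(j-1)-\ln p_i-\delta,\qquad j\geq1,\ p_i>0
\end{align*}
breaking ties in favor of smaller $j$. Let $x$ be the largest selected number, and let $k_i$ count the selected numbers of letter $i$. The increments $\varphi(j)-\varphi(j-1)$ are at most $x_i$ for $j\leq k_i$ and at least $x_i$ for $j>k_i$. Hence $g(x_i)=k_ix_i-\varphi(k_i)$, and \eqref{eq:basic} becomes
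\begin{align}
\sum_ik_i(-\ln p_i-\delta)\leq\varphi(k)-\sum_i\varphi(k_i).\label{eq:step}
\end{align}
The minimizer in step 2 of Alg.~1 then satisfies \eqref{eq:step} as well.

\emph{Conclusion.} Suppose that the algorithm terminates, and sum \eqref{eq:step} over all branching nodes. As $\varphi(0)=\varphi(1)=0$ and $\beta\ell=\ell-\delta\mu$, we get
\begin{align*}
\frac1n\sum_{w\in T}c_\delta(w)\leq\frac{\varphi(n)}{n}\leq\ell-\delta\mu+B-\beta\ln(e\kappa)\leq\ell.
\end{align*}
By \eqref{eq:credit}, the I-divergence per letter is at most $\delta$. If the algorithm does not terminate, K\"onig's lemma gives an infinite path of nodes that each receive at least two messages. The number of messages is eventually constant on this path. From then on, \eqref{eq:step} shows that the branching probabilities along the path are at least $e^{-\delta}$, so Prop.~\ref{prop:padding} applies.
\end{IEEEproof}

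\subsection{Converse}

The difficult targets first produce somewhat fewer than $n$ equally likely words and then produce long runs of zeros. Most codewords must leave these runs through an unlikely letter. In the next proposition, $B$ is a free parameter.

\begin{proposition}\label{prop:converse}
Let $\delta>0$, $B\geq\ln2$, and let $\Lambda$ be real. Let $T_0$ be a complete tree with $M$ leaves, each of probability $1/M$ under $Q$. Suppose that for all $u\in T_0$ and all words $v$,
\begin{align}
c_\delta(uv)\geq\begin{cases}\ln M-\Lambda,&v=0^j,\ j\geq0\\ \ln M-\Lambda+B,&\text{otherwise.}\end{cases}\label{eq:hard}
\end{align}
If $\Lambda\leq B+\ln(M/n)-MB/n$, then $\Delta_m(Q)\geq\delta$.
\end{proposition}
\begin{IEEEproof}
For a word $w$, let $M_w$ be the number of $u\in T_0$ for which $w$ is a prefix of $u000\dotsm$. We claim that
\begin{align}
c_\delta(w)\geq\ln M-\Lambda+B-M_wB.\label{eq:charge}
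\end{align}
If $w=uv$ with $u\in T_0$, this is \eqref{eq:hard}. Otherwise $w$ is a branching node of $T_0$, and $Q(w)=M_w/M$ with $M_w\geq1$. By \eqref{eq:hard} for empty $v$, we have $\delta|w|\leq\Lambda$. Then \eqref{eq:charge} follows from $\ln M_w\leq(M_w-1)\ln2$.

Any tree $T$ is prefix-free, so $\sum_{w\in T}M_w\leq M$. If $T$ has $n$ leaves, summing \eqref{eq:charge} gives
\begin{align*}
\frac1n\sum_{w\in T}c_\delta(w)\geq\ln M-\Lambda+B-\frac{MB}{n}\geq\ell
\end{align*}
and \eqref{eq:credit} completes the proof.
\end{IEEEproof}

\subsection{Worst-Case Asymptotics}

\begin{proposition}\label{prop:memory}
Fix $K\geq2$ and let $\mu=m/\log_2K$.
\begin{itemize}
\item[i.] As $m\to\infty$, the supremum over all targets on $K$ letters satisfies
\begin{align*}
\sup_Q\Delta_m(Q)=\frac1\mu\left[\ln\frac{(K-1)\mu}{e\ln^2\mu}+o(1)\right].
\end{align*}
The same holds for the supremum over positive targets.
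\item[ii.] There is a single positive target such that, along an infinite sequence of block lengths,
\begin{align*}
\Delta_m(Q)\geq\frac{\ln\mu-2\ln\ln\mu-O(1)}{\mu}.
\end{align*}
\end{itemize}
\end{proposition}
\begin{IEEEproof}
\emph{Part i.} Fix $\eta\neq0$, set
\begin{align*}
\delta=\frac1\mu\left[\ln\frac{(K-1)\mu}{e\ln^2\mu}+\eta\right]
\end{align*}
and use the parameters \eqref{eq:parameters}. Since $\delta\sim(\ln\mu)/\mu$, we have $B=\ln((K-1)\mu/\ln\mu)+o(1)$ and $\ln B=\ln\ln\mu+o(1)$. Hence
\begin{align}
\delta\mu=B-\ln B-1+\eta+o(1).\label{eq:balance}
\end{align}
Also $\beta\ln(e\kappa)=\ln B+1+o(1)$. For $\eta>0$ and large $m$, the assumptions of Prop.~\ref{prop:allocation} hold, so $\Delta_m(Q)\leq\delta$ for all $Q$.

Now let $\eta<0$ and let $m$ be large. Choose an integer $M$ with $n/B\leq M<n/B+K$ such that $K-1$ divides $M-1$. There is a complete tree $T_0$ with $M$ leaves and depth $\lceil\log_KM\rceil\leq\mu$. Define a positive target in three phases.
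\begin{enumerate}
\item It emits a uniformly chosen leaf of $T_0$.
\item Up to and including the next nonzero letter, it emits $0$ with probability $e^{-\delta}$ and each other letter with probability $e^{-\delta}/R$.
\item Afterwards, it emits iid uniform letters.
\end{enumerate}
In the second phase, a zero leaves $c_\delta$ unchanged and a nonzero letter adds $B$. In the third phase, each letter adds $\ln K-\delta>0$. Thus \eqref{eq:hard} holds with $\Lambda=\delta\mu$. Moreover,
\begin{align*}
B+\ln(M/n)-MB/n=B-\ln B-1+o(1).
\end{align*}
By \eqref{eq:balance} and Prop.~\ref{prop:converse}, we get $\Delta_m(Q)\geq\delta$. Letting $\eta\to0$ from both sides proves the claim.

\emph{Part ii.} The $K$-ary comb of depth $r$ is the complete tree with the $(K-1)r+1$ leaves $0^r$ and $0^ti$, where $0\leq t<r$ and $i\neq0$. The target consists of independent stages $j=1,2,\dotsc$. Stage $j$ emits $N_j\geq3$ iid uniform letters, followed by a uniformly chosen leaf of the comb of depth $r_j=\lceil N_j/\ln N_j\rceil\leq N_j$. Let $D_j=\sum_{i\leq j}(N_i+r_i)$, and let $N_j$ grow so fast that $D_{j-1}\leq r_j$.

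Fix a large $j$. The possible outputs before the $j$th comb form a complete tree $T_0$ with $M$ equally likely leaves, where $N_j\leq\log_KM\leq N_j+r_j$. Put
\begin{align*}
B=\ln\bigl((K-1)r_j+1\bigr),\quad\Lambda=B-\ln B-2,\quad\delta=\frac{\Lambda}{D_j}
\end{align*}
and choose $m$ with $MB\leq n<2MB$. Then $\Lambda\leq B+\ln(M/n)-MB/n$.

We check \eqref{eq:hard}. If $v$ is a node of the $j$th comb, then $\delta|uv|\leq\Lambda$ and $Q(uv)\leq1/M$. If $v$ is a leaf of the comb, then $Q(uv)=e^{-B}/M$. The branching nodes of the comb consist of zeros only, so \eqref{eq:hard} holds for all its nodes. Every other $v$ continues a leaf of the comb. At least half of the letters of any such continuation are uniform letters, because $r_i\leq N_i$ for all $i$. For large $j$ we have $\delta\leq\frac12\ln K$, so the continuation does not decrease $c_\delta$.

Prop.~\ref{prop:converse} now gives $\Delta_m(Q)\geq\Lambda/D_j$. Both $\mu$ and $D_j$ equal $N_j(1+O(1/\ln N_j))$, and $\Lambda=\ln\mu-2\ln\ln\mu+O(1)$. The claim follows.
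\end{IEEEproof}

\begin{table}[t]
\centering
\caption{The worst case $m\sup_Q\Delta_m(Q)$ for binary targets, in bits}\label{tab:compare}
\begin{tabular}{lcc}
\toprule
targets&upper bound, all $m$&$m\to\infty$\\\midrule
memoryless&$2\log_2(1+2^{-8/3})$&$\limsup=C_\infty/\ln^22$\\\addlinespace[0.1cm]
with memory&$\log_2(m+1)$&$\log_2\dfrac{m}{e\ln^2m}+o(1)$\\\bottomrule
\end{tabular}
\end{table}

\section{Memoryless Targets Versus Targets With Memory}\label{sec:versus}

Table~\ref{tab:compare} collects the results for binary targets. In a memoryless target, a rare letter increases the I-divergence of a block, but it also makes the codewords long, and the two effects compensate. With memory, the rare letters can be confined to a short final part of the codewords, and the compensation fails. By Prop.~\ref{prop:memory}.ii, a bound of order $1/m$ then fails even if its constant may depend on the target. The targets in our lower bounds are not stationary, and we do not determine the worst case among stationary targets.

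Bounds that are uniform in the target also apply when blocks are sent in succession. Let $Q$ be positive and let $\delta$ exceed the supremum in \eqref{eq:memory}. Match each block to the conditional law of $Q$ given the earlier output, using a tree whose ratio is at most $\delta$. By the chain rule, the I-divergence of any number of blocks is then at most $\delta$ times their expected total length.

\emph{For binary prefix-free f2v matching, the worst-case I-divergence per bit is $O(1/m)$ over memoryless targets and is asymptotic to $(\log_2m)/m$ bits over targets with arbitrary memory.}

\end{document}
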